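\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bV}{\bar V}
\newcommand{\bH}{\bar H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fisher}{\texttt{FisherSFT}}
\newcommand{\Suffix}{\texttt{SuffixSFT}}
\DeclareMathOperator{\tr}{tr}
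\DeclareMathOperator*{\argmin}{argmin}

\title{SuffixSFT: Near-Optimal Data Selection\\ for Autoregressive Softmax Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deb et al.\ (2025) select $n$ sentences for supervised fine-tuning by optimal design in a softmax model, and bound the maximum prediction error by $\tilde O(MLd\sqrt{\kappa/n})$. Here $M$ is the sentence length, $L$ the vocabulary size, $d$ the embedding dimension, and $\kappa$ a diversity constant. We improve the rate to $\tilde O(L\sqrt{\kappa Md/n})$ and prove a lower bound that matches it in all five parameters. Up to logarithms, both results cover every $n$ at which the earlier bound is nontrivial. Our guarantee allows autoregressive features, which are computed from earlier tokens of the sentence. Such features reveal labels to the selection rule, and we show that the earlier bound then fails for every rule that trains on whole sentences. Our algorithm trains instead on the suffix that begins when the accumulated leverage crosses a random threshold. For fixed features, we obtain the improved rate for the original greedy rule, and we remove the diversity assumption with a convex design.
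\end{abstract}

\section{Introduction}
\label{sec:intro}

The cost of \emph{supervised fine-tuning (SFT)} of a language model grows with the number of training examples, so it pays to choose them well. \citet{deb25} cast this choice as an optimal design problem. They freeze the pre-logit embeddings, which turns next-token prediction into multinomial logistic regression with $d$ features and $L$ classes. Their algorithm \Fisher{} picks $n$ out of $N$ sentences by greedily maximizing a log determinant. Their main result, Theorem~4.3, bounds the largest prediction error over the dataset by
\begin{equation}
\label{eq:old}
\tilde O\big(MLd\sqrt{\kappa/n}\big),
\end{equation}
where $M$ is the sentence length and $\kappa$ comes from a diversity assumption. We know of no later improvement of this bound.

Two questions remain. The first is whether \eqref{eq:old} is the right rate. The second is specific to language models. The feature at position $j+1$ is computed from the token at position $j$, and that token is also a training label. A rule that ranks sentences by their features therefore selects on the labels. The proof of \eqref{eq:old} treats the selected features as independent of the label noise, so it does not cover this case.

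Existing tools do not settle the second question. Sharp confidence intervals for logistic and multinomial logit models \citep{jun21,lee26} require labels that are independent given all selected features. Sequential leverage sampling \citep{xie25} handles dependent data, but it extracts a block from an autoregressive time series and does not address the maximum error over a dataset. Appendix~\ref{sec:related} discusses these works and the origins of the techniques that we use.

Our results are as follows.

\textbf{(1)} In Section~\ref{sec:algo} we introduce \Suffix. It reads each sentence from left to right and turns the loss on at a stopping time. It works with $d\times d$ matrices, needs no parameter estimate, and runs in time $O(NMd^2)$.

\textbf{(2)} In Section~\ref{sec:bound} we prove that its error is $\tilde O(L\sqrt{\kappa Md/n})$ for autoregressive features, under a distributional form of the diversity assumption (Theorem~\ref{thm:ar}). This is smaller than \eqref{eq:old} by a factor $\sqrt{Md}$, up to logarithms.

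\textbf{(3)} For fixed features, we prove the same rate for the sentences chosen by \Fisher, under the original assumptions. We also give a bound without $\kappa$, in terms of the best design that the dataset admits (Theorem~\ref{thm:fixed}).

\textbf{(4)} In Section~\ref{sec:lower} we show that the rate is optimal up to logarithms. We also exhibit an autoregressive model in which fitting any nonempty set of at most $(4/3)^M$ whole sentences leaves constant error, while \Suffix{} succeeds with a budget polynomial in $M$.

\section{Problem Formulation}
\label{sec:prelim}

The dataset has $N\ge2$ sentences. Position $j\in[M]$ of sentence $i\in[N]$ has a feature $x_{i,j}\in\R^d$ and a token $y_{i,j}\in[L]$, where $L\ge 2$. Shorter sentences are padded with zero features. Given its feature and the earlier tokens, $y_{i,j}$ has law $p(\cdot\mid x_{i,j};\Theta_*)$, where
\[
p(\ell\mid x;\Theta)=\frac{\exp(\theta_\ell^\top x)}{\sum_{\ell'\in[L]}\exp(\theta_{\ell'}^\top x)},
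\qquad \Theta=(\theta_\ell)_{\ell\in[L]}\in\R^{d\times L}.
\]
We distinguish two settings.
\begin{itemize}
\item \emph{Autoregressive features.} The sentences are i.i.d. Each has a random prompt, and $x_{i,j}$ is a function of the prompt and of $y_{i,1},\dots,y_{i,j-1}$. This function and the law of the prompt are arbitrary and need not be known. We take $N$ to be even.
\item \emph{Fixed features.} The $x_{i,j}$ are arbitrary deterministic vectors and the tokens are independent.
\end{itemize}
Let $A_i=\sum_j x_{i,j}x_{i,j}^\top$ and $\|x\|_V^2=x^\top Vx$. The \emph{leverage} of sentence $i$ with respect to $V\succ0$ is $\tr(V^{-1}A_i)=\sum_j\|x_{i,j}\|_{V^{-1}}^2$.

\textbf{Objective:} A selection rule outputs masks $m_{i,j}\in\{0,1\}$. The set $\cS$ of sentences with a nonzero mask may have at most $n\le N$ elements. Training on whole sentences is the case $m_{i,j}=\ind\{i\in\cS\}$. We then fit
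\begin{equation}
\label{eq:mle}
\hat\Theta=\argmin_{\Theta\in\R^{d\times L}}\ \Big\{-\sum_{i,j}m_{i,j}\log p(y_{i,j}\mid x_{i,j};\Theta)+\tfrac12\|\Theta\|_F^2\Big\}.
\end{equation}
The ridge term ensures that $\hat\Theta$ exists. It replaces the hypothesis in Lemma~4.5 of \citet{deb25} that the maximum likelihood estimate (MLE) lies in a bounded set. As in their work, the quantity to be minimized is the \emph{maximum prediction error}
\[
\cE=\max_{i\in[N]}\sum_{j=1}^M\big\|(\hat\Theta-\Theta_*)^\top x_{i,j}\big\|_2 .
\]
Throughout, $\delta\in(0,1)$ is the failure probability,
\[
\Lambda=\log(NMdL/\delta)\ge1,\qquad B_i=\sum_j m_{i,j}x_{i,j}x_{i,j}^\top ,
\]
and $C,c>0$ are universal constants that may change from line to line. The notation $\tilde O$ hides powers of $\Lambda$.

\section{Algorithm}
\label{sec:algo}

The gradient of the masked log-likelihood at $\Theta_*$ has mean zero if each mask $m_{i,j}$ is decided before $y_{i,j}$ is seen. The mask may thus depend on $x_{i,1},\dots,x_{i,j}$, but not on later features. This makes it hard to spend the budget well, because we must commit to a sentence before we know how informative the rest of it is.

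\subsection{Suffix Selection}

\begin{algorithm}[t]
\caption{\Suffix}
\label{alg:suffix}
\begin{algorithmic}[1]
\State \textbf{Input:} features of $N=2T$ sentences, budget $n$, failure probability $\delta$
\State $\beta\gets100\,d\Lambda/n$, \quad $\gamma\gets\beta\log N$, \quad $V_0\gets LI_d$
\For{$t=1,\dots,T$}
  \For{$i\in\{t,\,T+t\}$}
    \State $\tau_i\gets\gamma-\beta\omega_i$, with a fresh $\omega_i\sim\mathrm{Exp}(1)$
    \State $m_{i,j}\gets\ind\big\{\sum_{k\le j}\|x_{i,k}\|^2_{V_{t-1}^{-1}}>\tau_i\big\}$ for all $j\in[M]$
  \EndFor
  \State $V_t\gets V_{t-1}+B_t$
\EndFor
\State \textbf{Output:} the masks of sentences $T+1,\dots,2T$, and zero masks for sentences $1,\dots,T$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:suffix} starts training on a sentence when its accumulated leverage crosses a threshold. A deterministic threshold could waste the budget on sentences that cross it and then contribute almost nothing. The exponential threshold prevents this. Since the exponential law is memoryless, a sentence that crosses the threshold exceeds it by $\beta$ with conditional probability at least $1/e$.

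The first $T$ sentences and their thresholds form the \emph{pilot}. The pilot only builds the matrices $V_t$, and sentence $T+t$ is then processed with the same matrix as sentence $t$. Hence the training sentences are independent given the pilot. With rank-one updates of $V_t^{-1}$, each token costs $O(d^2)$ operations.

The algorithm respects the budget and covers most sentences, with no diversity assumption.

\begin{lemma}
\label{lem:budget}
Consider autoregressive features of norm at most $1$, and let $n\ge100\,d\Lambda$. Let $A$ be the matrix of a fresh sentence. With probability at least $1-\delta/4$ over the pilot,
\[
\P(|\cS|>n\mid\text{pilot})\le\delta/4
\qquad\text{and}\qquad
\P\big(\tr(V_T^{-1}A)>\gamma\mid\text{pilot}\big)\le n/N .
\]
\end{lemma}

The proof is in Section~\ref{sec:budget-proof}.

\subsection{Designs for Fixed Features}
\label{sec:fixed-designs}

Fixed features carry no information about the labels, so whole sentences can be used. We study two rules.

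The first is \Fisher{} \citep{deb25}. Starting from $\Sigma_0=I_d$, step $t\in[n]$ chooses an unselected sentence $I_t$ that maximizes
\[
\mathrm{gain}_t(i)=\log\det(\Sigma_{t-1}+A_i)-\log\det\Sigma_{t-1},
\]
and sets $\Sigma_t=\Sigma_{t-1}+A_{I_t}$.

The second is a \emph{convex design}. Let $\cW=\{w\in[0,1]^N:\sum_iw_i\le n\}$ and $V_{w,\lambda}=\lambda I_d+\sum_iw_iA_i$. Define
\[
\Phi(\lambda)=\min_{w\in\cW}\max_{i\in[N]}\sum_j\|x_{i,j}\|_{V_{w,\lambda}^{-1}},
\qquad
G=\min_{w\in\cW}\max_{i\in[N]}\tr(V_{w,L}^{-1}A_i).
\]
Both problems are convex, because $\|x\|_{V^{-1}}^{-2}=\min\{v^\top Vv:v^\top x=1\}$ is concave in $V$ for $x\ne0$. Let $w'$ attain $\Phi(L)$ and let $w''$ attain $G$. The convex design selects each sentence $i$ independently with probability $(w_i'+w_i'')/4$.

\subsection{Proof of Lemma~\ref{lem:budget}}
\label{sec:budget-proof}

We use the inequality
\begin{equation}
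\label{eq:logdet}
\log\det(I+X)\ge\log(1+\tr X)\qquad\text{for }X\succeq0 .
\end{equation}
Call pilot step $t$ \emph{large} if $\tr(V_{t-1}^{-1}B_t)>\beta$. Since $\beta\le1$, a large step raises $\log\det V_t$ by at least $\beta/2$. The total increase is at most $d\log(1+TM)\le d\Lambda$. So there are at most $2d\Lambda/\beta=n/50$ large steps.

Condition on the first $t-1$ pilot steps. Let $J_t$ be the indicator that step $t$ is large, and let $q_t$ be its conditional mean. The conditional mean of $e^{-J_t}$ is at most $e^{-q_t/2}$. Therefore $\E\exp(\sum_t(q_t/2-J_t))\le1$. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}
\label{eq:comp}
\sum_tq_t\le n/25+2\log(4/\delta)\le n/25+2\Lambda .
\end{equation}

Let $s=\tr(V_{t-1}^{-1}A_t)$. Sentence $t$ gets a nonzero mask in line~6 exactly when $\tau_t<s$. Let $\pi_t$ be the conditional probability of this event. For every real $a$,
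\[
\P(\tau_t<a)=\min\{1,e^{(a-\gamma)/\beta}\}\le e\,\P(\tau_t<a-\beta),
\qquad \P(\tau_t<0)=1/N .
\]
If $0\le\tau_t<s-\beta$, the untrained prefix has leverage at most $\tau_t$, so the step is large. Since $\tau_t$ is independent of $s$, we get $\pi_t\le e(q_t+1/N)$. On the event \eqref{eq:comp},
\[
\sum_t\pi_t\le e\,(n/25+2\Lambda+1/2)\le n/2 .
\]

Given the pilot, the sentences $T+t$ are selected independently with these same probabilities $\pi_t$. The Chernoff bound gives $\P(|\cS|>n\mid\text{pilot})\le e^{-n/6}\le\delta/4$. Finally, $\tau_t\le\gamma$ and $V_{t-1}\preceq V_T$ imply $\P(\tr(V_T^{-1}A)>\gamma\mid\text{pilot})\le\pi_t$ for every $t$. Averaging over $t$ bounds this probability by $n/(2T)=n/N$. \qed

\section{Error Bound}
\label{sec:bound}

The first two assumptions are those of \citet{deb25}. In the second we set their regularization constant to $1$, as their algorithm does.

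\begin{assumption}
\label{as:bounded}
All features satisfy $\|x_{i,j}\|_2\le1$, and $\Theta_*\in\cB=\{\Theta:\max_\ell\|\theta_\ell\|_2\le1,\ \Theta\one=0\}$.
\end{assumption}

\begin{assumption}
\label{as:greedy}
For some $\kappa\ge1$, the run of \Fisher{} satisfies $\mathrm{gain}_t(i)\le\kappa\,\mathrm{gain}_t(I_t)$ for all $t\in[n]$ and $i\in\{I_1,\dots,I_{t-1}\}$.
\end{assumption}

This says that, for $n$ steps, the dataset never runs out of sentences within a factor $\kappa$ of the most informative one. For autoregressive features we impose the analogous condition on the law of a sentence. For $Q\succeq0$, let $a(Q)$ be the maximum of $\tr(QA)$ over $A$ in the support of $A_1$.

\begin{assumption}
\label{as:pop}
For some $\kappa\ge1$ and every $Q\succeq0$, we have $\P\big(\tr(QA_1)\ge a(Q)/\kappa\big)>n/N$.
\end{assumption}

With finitely many prompts, this holds with $\kappa=1$ once $N$ is large enough. If $x_{i,1}$ is fixed and each later feature is an embedding of the previous token, it holds with $\kappa=M$ as soon as $N>e^2Ln$, because every token occurs first with probability at least $e^{-2}/L$. Algorithm~\ref{alg:suffix} does not need to know $\kappa$.

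\begin{theorem}[Autoregressive features]
\label{thm:ar}
Let Assumptions~\ref{as:bounded} and~\ref{as:pop} hold, and let $n\ge C\kappa d^{3/2}(L+\sqrt d)\Lambda^3$. With probability at least $1-\delta$, \Suffix{} selects at most $n$ sentences and
\[
\cE\le CL\sqrt{\frac{\kappa Md\Lambda^3}{n}}\left(1+\sqrt{\frac{\kappa Ld^2\Lambda^3}{n}}\right).
\]
\end{theorem}

\begin{theorem}[Fixed features]
\label{thm:fixed}
Let Assumption~\ref{as:bounded} hold.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:greedy} hold and $n\ge C\kappa Ld^{3/2}\Lambda^2$. With probability at least $1-\delta$, the sentences chosen by \Fisher{} give
\[
\cE\le CL\sqrt{\frac{\kappa Md\Lambda^2}{n}}\left(1+\sqrt{\frac{\kappa Ld^2\Lambda^2}{n}}\right).
\]
If $L\ge d$, then $N$ may be replaced by $n$ in $\Lambda$.
\item[(b)] Let $LG\sqrt d\,\Lambda\le c$. With probability at least $1-\delta-e^{-n/6}$, the convex design selects at most $n$ sentences and
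\[
\cE\le CL\,\Phi(L)\sqrt\Lambda\,\big(1+\sqrt{LdG\Lambda}\big).
\]
\end{enumerate}
\end{theorem}

The estimate $\hat\Theta=0$ has error at most $M\sqrt L$, so \eqref{eq:old} is informative only when $n\gtrsim\kappa Ld^2$. Up to logarithms, our conditions on $n$ hold in that whole range, and the factors in parentheses are constant there. The gain over \eqref{eq:old} is then $\sqrt{Md}$.

Under the hypotheses of part (a), we show below that $G\le2\kappa d\Lambda/n$. Since $\Phi(L)\le\sqrt{MG}$, the bound in (b) is never worse than the one displayed in (a). It can be better by a further factor of order $\sqrt d$. Take $M=1$, $d\ge2$, and a dataset with one copy of $e_1$ and $n$ copies of each of $e_1/\sqrt d,e_2,\dots,e_d$. Spending half the budget on $e_1/\sqrt d$ and spreading the rest evenly gives $G\le2d/n$. If $n\ge2d^2+2$, the gains of $e_2,\dots,e_d$ become so small that \Fisher{} picks a copy of $e_1/\sqrt d$. At the first such step, $e_1$ is already selected and has gain $\log(3/2)$, while the chosen gain is at most $1/(2d)$. Hence $\kappa\ge0.8\,d$.

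\subsection{Proof Sketch}

Both theorems follow from an estimation lemma and a bound on leverages. We state these here, derive the theorems, and prove the two lemmas in Appendix~\ref{sec:app-proof}.

Call the masks of a sentence \emph{predictable} if there is a filtration in which $x_{i,j}$ and $m_{i,j}$ are known at time $j-1$, the token $y_{i,j}$ is known at time $j$, and its conditional law is $p(\cdot\mid x_{i,j};\Theta_*)$ whenever $m_{i,j}=1$.

\begin{lemma}
\label{lem:est}
Let Assumption~\ref{as:bounded} hold. Suppose that the $N$ sentences, together with their masks, are independent, and that the masks are predictable. Let $\bV=LI_d+\sum_i\E B_i$. Suppose that $\tr(\bV^{-1}B_i)\le g$ almost surely for all $i$, where $Lg\sqrt d\,\Lambda\le c$. Then, with probability at least $1-\delta$,
\begin{align}
\|(\hat\Theta-\Theta_*)^\top x_{i,j}\|_2&\le CL\sqrt\Lambda\,\big(1+\sqrt{Ldg\Lambda}\big)\,\|x_{i,j}\|_{\bV^{-1}}&&\text{for all }i,j,\label{eq:est1}\\
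\|(\hat\Theta-\Theta_*)^\top x\|_2&\le CL\sqrt\Lambda\,\big(\sqrt{1+d/L}+\sqrt{Ldg\Lambda}\big)\,\|x\|_{\bV^{-1}}&&\text{for all }x\in\R^d.\label{eq:est2}
\end{align}
\end{lemma}

The proof splits $\hat\Theta-\Theta_*$ into a martingale and a remainder. We bound the martingale in the direction of each feature, which avoids the factor $\sqrt d$ lost by a confidence ellipsoid. We bound the remainder one column at a time, which keeps the condition on $g$ linear in $L$.

The second lemma transfers the coverage of the pilot to the training half.

\begin{lemma}
\label{lem:transfer}
Let Assumptions~\ref{as:bounded} and~\ref{as:pop} hold, and let $n\ge C\kappa d^2\Lambda^3$. In Algorithm~\ref{alg:suffix}, let $\bV=LI_d+\sum_{t\le T}\E[B_{T+t}\mid\text{pilot}]$. With probability at least $1-\delta/2$ over the pilot, the conclusions of Lemma~\ref{lem:budget} hold and $a(\bV^{-1})\le4\kappa\gamma$.
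\end{lemma}

We combine the lemmas through the Cauchy--Schwarz inequality
\begin{equation}
\label{eq:cs}
\sum_j\|x_{i,j}\|_{\bV^{-1}}\le\sqrt{M\tr(\bV^{-1}A_i)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ar}]
Condition on a pilot for which Lemma~\ref{lem:transfer} holds. Almost surely, every sentence in either half has $\tr(\bV^{-1}A_i)\le4\kappa\gamma\le g:=400\kappa d\Lambda^2/n$. The training sentences are independent and have predictable masks. The pilot sentences are now deterministic, and their output masks are zero. The condition on $n$ gives $Lg\sqrt d\,\Lambda\le c$. Apply \eqref{eq:est1} with $\delta/4$ in place of $\delta$, and then \eqref{eq:cs}. The budget is exceeded with conditional probability at most $\delta/4$, so the total failure probability is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) For all $i\in[N]$ and $t\in[n]$ we have $\mathrm{gain}_t(i)\le\kappa\,\mathrm{gain}_t(I_t)$. This follows from the greedy choice if $i$ is unselected, and from Assumption~\ref{as:greedy} otherwise. By \eqref{eq:logdet} and $\Sigma_{t-1}\preceq\Sigma_n$,
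\[
\log\big(1+\tr(\Sigma_n^{-1}A_i)\big)\le\frac\kappa n\sum_{t=1}^n\mathrm{gain}_t(I_t)=\frac\kappa n\log\det\Sigma_n\le\frac{\kappa d}{n}\log(1+nM)\le\frac{\kappa d\Lambda}{n}\le1 .
\]
Since $\bV\succeq\Sigma_n$, all sentences have leverage at most $g=2\kappa d\Lambda/n$. In particular $G\le g$. Now use \eqref{eq:est1} and \eqref{eq:cs}. If $L\ge d$, apply Lemma~\ref{lem:est} to the $n$ selected sentences only, and use \eqref{eq:est2}.

(b) The expected number of selected sentences is at most $n/2$, so $\P(|\cS|>n)\le e^{-n/6}$. Moreover, $\bV\succeq V_{w',L}/4$ and $\bV\succeq V_{w'',L}/4$. Hence $\sum_j\|x_{i,j}\|_{\bV^{-1}}\le2\Phi(L)$ for all $i$, and \eqref{eq:est1} applies with $g=4G$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We now show that the rate cannot be improved, and that whole sentences do not suffice. The proofs are in Appendix~\ref{sec:app-lower}.

\subsection{Optimality of the Rate}

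A \emph{procedure with budget $n$} sees all features, reads the tokens of at most $n$ sentences, and outputs an arbitrary estimate $\hat\Theta$. It may choose the sentences adaptively and at random. The first bound holds for every dataset.

\begin{theorem}
\label{thm:lower}
For any fixed features of norm at most $1$ and any procedure with budget $n$, there is $\Theta_*\in\cB$ such that $\P\big(\cE\ge cL\,\Phi(Ld)\big)\ge1/4$.
\end{theorem}

Suppose that some $w\in\cW$ has $\sum_iw_iA_i\succeq LdI_d$. Averaging it with the minimizer of $\Phi(Ld)$ gives $\Phi(L)\le\sqrt2\,\Phi(Ld)$. On every such dataset with $LdG\Lambda\le c$, the convex design is therefore optimal up to a factor $C\sqrt\Lambda$.

\begin{corollary}
\label{cor:lower}
Let $\kappa\ge1$ and $n\ge\kappa Ld^2$. There are fixed features that satisfy Assumption~\ref{as:greedy}, and for each even $N>nd$ there is an autoregressive model that satisfies Assumption~\ref{as:pop}, with the following property. All features have norm at most $1$, and for every procedure with budget $n$ there is $\Theta_*\in\cB$ such that
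\[
\P\big(\cE\ge cL\sqrt{\kappa Md/n}\big)\ge1/8 .
\]
\end{corollary}

\subsection{Failure of Whole-Sentence Selection}

The next statement holds for the estimator \eqref{eq:mle}, for the MLE over $\cB$, and for the unconstrained MLE whenever it exists.

\begin{proposition}
\label{prop:whole}
Let $L=2$, $d=M\ge2$, and $N=2^Mn$. There is an autoregressive model that satisfies Assumptions~\ref{as:bounded} and~\ref{as:pop} with $\kappa=1$, and in which the following hold with probability at least $1-e^{-n/4}$.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:greedy} holds with $\kappa=1$, yet the sentences chosen by \Fisher{} give $\cE\ge1/6$.
\item[(b)] If $n\le(4/3)^M$, every nonempty set of at most $n$ whole sentences gives $\cE\ge1/6$.
\end{enumerate}
\end{proposition}

By (a), \Fisher{} can be inconsistent as $n\to\infty$, already for $d=M=2$. Part (b) applies even to a rule that knows all tokens and $\Theta_*$. With $n=M^6$ and $M\to\infty$, the bound \eqref{eq:old} tends to zero, so no whole-sentence rule satisfies it. In the same model and for fixed $\delta$, we have $\Lambda=O(M)$, and Theorem~\ref{thm:ar} gives $\cE=O(M^{-1/2})$ for \Suffix.

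\section{Conclusions}

For $n\gtrsim\kappa Ld^2$, the best achievable maximum prediction error with $n$ selected sentences is $L\sqrt{\kappa Md/n}$, up to logarithms. For fixed features, greedy selection attains it. For autoregressive features, selecting whole sentences biases the likelihood, and training on suffixes restores the optimal rate.

Our results have several limits. We do not claim that the second terms in our bounds are tight for smaller $n$. Theorem~\ref{thm:ar} contains powers of $\log N$, which matter for exponentially large datasets, and we have no autoregressive counterpart of the $\kappa$-free Theorem~\ref{thm:fixed}(b). Like the theorem that they improve, our results concern frozen embeddings and bounded logits. We have not evaluated \Suffix{} empirically.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

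\bibitem[Bae and Lee(2026)]{bae26}
S.~Bae and D.~Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

\bibitem[Cohen et~al.(2016)]{cohen16}
M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.

\bibitem[Deb et~al.(2025)]{deb25}
R.~Deb, K.~Thekumparampil, K.~Kalantari, G.~Hiranandani, S.~Sabach, and B.~Kveton. FisherSFT: Data-efficient supervised fine-tuning of language models using information gain. In \emph{ICML}, 2025. arXiv:2505.14826.

\bibitem[Gill and Levit(1995)]{gill95}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Jun et~al.(2021)]{jun21}
K.-S. Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. In \emph{ICML}, 2021. arXiv:2011.11222.

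\bibitem[Kalai and Vempala(2005)]{kalai05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71:291--307, 2005.

\bibitem[Lee and Oh(2026)]{lee26}
J.~Lee and M.-h. Oh. Optimal design for multinomial logit model with applications to best assortment identification. In \emph{ICML}, 2026. arXiv:2605.25592.

\bibitem[Li et~al.(2017)]{li17}
L.~Li, Y.~Lu, and D.~Zhou. Provably optimal algorithms for generalized linear contextual bandits. In \emph{ICML}, 2017.

\bibitem[Mammen(1989)]{mammen89}
E.~Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Annals of Statistics}, 17:382--400, 1989.

\bibitem[Mason et~al.(2022)]{mason22}
B.~Mason, K.-S. Jun, and L.~Jain. An experimental design approach for regret minimization in logistic bandits. In \emph{AAAI}, 2022. arXiv:2202.02407.

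\bibitem[Mukherjee et~al.(2024)]{mukherjee24}
S.~Mukherjee, A.~Lalitha, K.~Kalantari, A.~Deshmukh, G.~Liu, Y.~Ma, and B.~Kveton. Optimal design for human preference elicitation. In \emph{NeurIPS}, 2024.

\bibitem[Prentice and Pyke(1979)]{prentice79}
R.~L. Prentice and R.~Pyke. Logistic disease incidence models and case-control studies. \emph{Biometrika}, 66:403--411, 1979.

\bibitem[Pronzato and Wang(2020)]{pronzato20}
L.~Pronzato and H.~Wang. Sequential online subsampling for thinning experimental designs. arXiv:2004.00792, 2020.

\bibitem[Tropp(2011)]{tropp11}
J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 16:262--270, 2011.

\bibitem[Wang et~al.(2017)]{wang17}
Y.~Wang, A.~W. Yu, and A.~Singh. On computationally tractable selection of experiments in measurement-constrained regression models. \emph{Journal of Machine Learning Research}, 18, 2017.

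\bibitem[Xie et~al.(2025)]{xie25}
R.~Xie, T.~N. Sriram, W.~B. Wu, and P.~Ma. Online sequential leveraging sampling method for streaming autoregressive time series with application to seismic data. arXiv:2509.20698, 2025.

\bibitem[Zanette et~al.(2021)]{zanette21}
A.~Zanette, K.~Dong, J.~Lee, and E.~Brunskill. Design of experiments for stochastic contextual linear bandits. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix

\section{Related Works}
\label{sec:related}

\textbf{Optimal design.} The model, the error criterion, and the greedy rule are due to \citet{deb25}. Designs in which one experiment contributes a matrix of higher rank also appear in \citet{mukherjee24}. Sampling from a convex relaxation, as in Section~\ref{sec:fixed-designs}, is a standard method \citep{wang17}. So is the log-determinant potential \citep{abbasi11}.

\textbf{Directional confidence bounds.} Splitting the error of an MLE into a linear term and a remainder, to save a factor $\sqrt d$, follows \citet{li17} and \citet{jun21}. \citet{lee26} prove such a bound for multinomial logit models. The last two results require a fixed design whose leverages, in the Fisher metric, are at most of the order of the inverse number of parameters. With $dL$ parameters and token probabilities of order $1/L$, this means token leverages $O(1/(dL^2))$ in our normalization. The leading term of Lemma~\ref{lem:est} dominates already at sentence leverage $1/(dL\Lambda)$, and the lemma allows features that depend on labels. \citet{mason22} study the bias of the logistic MLE, and \citet{bae26} obtain directional bounds for a one-step estimator by sample splitting. Expansions of M-estimators at sample sizes near $d^{3/2}$ appear in \citet{mammen89}.

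\textbf{Sequential selection.} Bias from outcome-dependent sampling is classical \citep{prentice79}. The closest selection rule that we know is that of \citet{xie25}, who use leverage to choose where a block of a time series starts and a stopping rule to end it. Streaming selection of individual design points is studied by \citet{cohen16} and \citet{pronzato20}. We take from \citet{zanette21} the idea of running an online rule on pilot data and replaying it on fresh data. Our use of the memoryless property resembles the perturbation argument of \citet{kalai05}. The prior in Theorem~\ref{thm:lower} is the usual one for the van Trees inequality \citep{gill95}.

\section{Gradient and Hessian of the Loss}
\label{sec:app-grad}

Let $\cM=\{U\in\R^{d\times L}:U\one=0\}$, with the Frobenius inner product. For a matrix $U$ with columns $U_\ell$ and for $V\succ0$, write
\[
\|U\|_V^2=\tr(U^\top VU),\qquad |U|_V=\max_\ell\|U_\ell\|_V .
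\]
Index tokens by $k=(i,j)$ and let $\sigma$ denote the softmax map. Set
\[
u_k=m_kx_k,\quad z_k=\Theta_*^\top x_k,\quad p_k=\sigma(z_k),\quad W_k=\mathrm{diag}(p_k)-p_kp_k^\top,\quad \varepsilon_k=e_{y_k}-p_k ,
\]
and $V=LI_d+\sum_ku_ku_k^\top$. The gradient of the objective in \eqref{eq:mle} at $\Theta_*+\Delta$ is
\begin{equation}
\label{eq:grad}
-\Psi+H\Delta+R(\Delta)+\Theta_*,
\end{equation}
where the score, the Hessian, and the remainder are
\[
\Psi=\sum_ku_k\varepsilon_k^\top,\qquad
H\Delta=\Delta+\sum_ku_ku_k^\top\Delta W_k,\qquad
R(\Delta)=\sum_ku_kr_k^\top ,
\]
with $r_k=\sigma(z_k+\Delta^\top u_k)-p_k-W_k\Delta^\top u_k$. If $\Delta\in\cM$, all four terms in \eqref{eq:grad} lie in $\cM$. We regard $H$ as a self-adjoint operator on $\cM$.

\begin{lemma}
\label{lem:det}
Let Assumption~\ref{as:bounded} hold, and let $U,F,\Delta\in\cM$.
\begin{enumerate}
\item[(a)] $e^{-2}L^{-1}\|U\|_V^2\le\langle U,HU\rangle\le e^2L^{-1}\|U\|_V^2$ and $\|H^{-1}F\|_V\le e^2L\|F\|_{V^{-1}}$. The same holds for $\bH=\E H$ and $\bV=\E V$.
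\item[(b)] $|H^{-1}F|_V\le CL\,|F|_{V^{-1}}$.
\item[(c)] If $\max_{k,\ell}|u_k^\top\Delta_\ell|\le1$, then $|R(\Delta)|_{V^{-1}}\le CL^{-1}\nu(\Delta)$, where $\nu(\Delta)=\max_\ell\big(\sum_k(u_k^\top\Delta_\ell)^4\big)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All entries of $p_k$ lie in $[e^{-2}/L,\,e^2/L]$, and $\zeta^\top W_k\zeta=\min_b\sum_\ell p_{k,\ell}(\zeta_\ell-b)^2$. Hence
\begin{equation}
\label{eq:W}
e^{-2}L^{-1}\|\zeta\|_2^2\le\zeta^\top W_k\zeta\le e^2L^{-1}\|\zeta\|_2^2\qquad\text{for }\zeta\perp\one .
\end{equation}
Summing with $\zeta=U^\top u_k$ gives the first claim, and taking expectations gives it for $\bH$ and $\bV$. For $U=H^{-1}F$ we have $\langle U,HU\rangle\le\|U\|_V\|F\|_{V^{-1}}$. This gives the second claim, and the same argument applies to $\bH$.

(b) Let $U=H^{-1}F$. Take the inner product of column $\ell$ of $HU=F$ with $U_\ell$:
\[
\|U_\ell\|_2^2+\sum_kp_{k,\ell}(u_k^\top U_\ell)^2=U_\ell^\top F_\ell+\sum_kp_{k,\ell}(u_k^\top U_\ell)(u_k^\top Up_k).
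\]
The left side is at least $e^{-2}L^{-1}\|U_\ell\|_V^2$. Since $\|p_k\|_2^2\le e^2/L$, the Cauchy--Schwarz inequality bounds the right side by
\[
\|U_\ell\|_V\big(\|F_\ell\|_{V^{-1}}+e^3L^{-3/2}\|U\|_V\big).
\]
By (a), $\|U\|_V\le e^2L^{3/2}|F|_{V^{-1}}$. Thus $\|U_\ell\|_V\le e^2(1+e^5)L\,|F|_{V^{-1}}$.

(c) Let $\zeta=\Delta^\top u_k$ and $q=\sigma(z_k+t\zeta)$ for $t\in[0,1]$. The entries of $q$ are at most $e^4/L$, and
\[
\frac{d^2q_\ell}{dt^2}=q_\ell\Big[(\zeta_\ell-q^\top\zeta)^2-\sum_{\ell'}q_{\ell'}(\zeta_{\ell'}-q^\top\zeta)^2\Big].
\]
Taylor's theorem gives $|r_{k,\ell}|\le CL^{-1}(\zeta_\ell^2+L^{-1}\sum_{\ell'}\zeta_{\ell'}^2)$. By the triangle inequality in $\ell_2$ over $k$, we get $(\sum_kr_{k,\ell}^2)^{1/2}\le CL^{-1}\nu(\Delta)$. Finally, $\sum_ku_ku_k^\top\preceq V$ implies $\|\sum_ku_kr_{k,\ell}\|_{V^{-1}}\le(\sum_kr_{k,\ell}^2)^{1/2}$.
\end{proof}

\section{Proof of Error Bound}
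\label{sec:app-proof}

\subsection{Proof of Lemma~\ref{lem:est}}

We use the matrix Freedman inequality \citep[Corollary~1.3]{tropp11} in the following form. Let $Y_k$ be martingale differences of size $d_1\times d_2$ with $\|Y_k\|_\op\le b$, and let $\E_k$ be the expectation given the past. Define their \emph{variation} as
\[
\max\Big\{\Big\|\sum_k\E_kY_kY_k^\top\Big\|_\op,\ \Big\|\sum_k\E_kY_k^\top Y_k\Big\|_\op\Big\}.
\]
For fixed $v,t>0$, the probability that the variation is at most $v$ and $\|\sum_kY_k\|_\op>2\sqrt{vt}+bt$ is at most $(d_1+d_2)e^{-t}$.

We apply this $O(NML)$ times, with $d_1+d_2\le2dL$ and $t=C\Lambda$, so the total failure probability is at most $\delta$. Put $\eta=Lg\sqrt d\,\Lambda\le c$, and note that $Lg\Lambda\le\eta$.

\textbf{Step 1: The design and the Hessian concentrate.}
The matrices $X_i=\bV^{-1/2}B_i\bV^{-1/2}$ are independent, with $0\preceq X_i\preceq gI$ and $\sum_i\E X_i^2\preceq gI$. Hence $\|\sum_i(X_i-\E X_i)\|_\op\le C\sqrt{g\Lambda}$. For small $c$ this gives
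\begin{equation}
\label{eq:Vconc}
\bV/2\preceq V\preceq2\bV .
\end{equation}
Let $H_i$ be the contribution of sentence $i$ to $H$. By \eqref{eq:W} and Lemma~\ref{lem:det}(a),
\[
0\le\langle U,H_iU\rangle\le e^2L^{-1}g\|U\|_{\bV}^2\le e^4g\langle U,\bH U\rangle\qquad\text{for }U\in\cM.
\]
So the same argument applies to the operators $\bH^{-1/2}H_i\bH^{-1/2}$. It yields
\begin{equation}
\label{eq:Hconc}
|\langle U,(H-\bH)U'\rangle|\le CL^{-1}\sqrt{g\Lambda}\,\|U\|_{\bV}\|U'\|_{\bV}\qquad\text{for all }U,U'\in\cM .
\end{equation}

\textbf{Step 2: The linear term.}
Let $Z=\bH^{-1}\Psi$. Then $\bV^{1/2}Z=\sum_kY_k$, where $Y_k=\bV^{1/2}\bH^{-1}(u_k\varepsilon_k^\top)$. In lexicographic order the $Y_k$ are martingale differences, because $\bV$ and $\bH$ are deterministic and the masks are predictable. By Lemma~\ref{lem:det}(a),
\begin{equation}
\label{eq:incr}
\|Y_k\|_F\le\sqrt2e^2L\|u_k\|_{\bV^{-1}}\le CL\sqrt g .
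\end{equation}
In each application below, the term $bt$ in Freedman's inequality is therefore at most $CL\sqrt g\,\Lambda\le C\sqrt{L\Lambda}$.

Let $F\in\R^{d\times L}$ have $\|F\|_F=1$, and put $F'=\bH^{-1}\big(\bV^{1/2}F(I-\one\one^\top/L)\big)$. Then $\langle F,Y_k\rangle=u_k^\top F'\varepsilon_k$ and $\|F'\|_{\bV}\le e^2L$. When $u_k\neq0$, the conditional covariance of $\varepsilon_k$ is $W_k$. On the event \eqref{eq:Vconc}, for all such $F$,
\begin{equation}
\label{eq:weak}
\sum_k\E_k\langle F,Y_k\rangle^2\le e^2L^{-1}\|F'\|_V^2\le CL .
\end{equation}
For a unit vector $v\in\R^d$, sum \eqref{eq:weak} over $F=ve_\ell^\top$, $\ell\in[L]$. For a unit vector $v\in\R^L$, sum it over $F=e_rv^\top$, $r\in[d]$. This shows that the variation of the $Y_k$ is at most $CL(L+d)$. Consequently,
\begin{equation}
\label{eq:Zop}
\|\bV^{1/2}Z\|_\op\le C\sqrt{L(L+d)\Lambda},\qquad\|Z\|_{\bV}\le CL\sqrt{d\Lambda}.
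\end{equation}
The second bound follows from the first, since $Z$ has rank at most $\min(d,L)$ and $\min(d,L)(L+d)\le2dL$.

Next we show that
\begin{equation}
\label{eq:Zpt}
|x_{i,j}^\top Z_\ell|\le C\sqrt{L\Lambda}\,\|x_{i,j}\|_{\bV^{-1}}\qquad\text{for all }i,j,\ell .
\end{equation}
Assume $x_{i,j}\ne0$ and let $F=\bV^{-1/2}x_{i,j}e_\ell^\top/\|x_{i,j}\|_{\bV^{-1}}$. We must bound $\sum_k\langle F,Y_k\rangle$. The matrix $F$ may depend on the tokens of sentence $i$, so we split the sum.

For the tokens of sentence $i$, \eqref{eq:incr} and $\tr(\bV^{-1}B_i)\le g$ bound the variation by $CL^2g$. Thus $\|\sum_{j'}Y_{i,j'}\|_\op\le CL\sqrt g\,\Lambda\le C\sqrt{L\Lambda}$. This bounds their contribution, because $F$ has rank one and unit norm.

For the remaining tokens, condition on sentence $i$ and its masks. Then $F$ is fixed, and by independence the remaining $\langle F,Y_k\rangle$ are still martingale differences. By \eqref{eq:weak} and the scalar case of Freedman's inequality, their sum is at most $C\sqrt{L\Lambda}$ in absolute value. This proves \eqref{eq:Zpt}.

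\textbf{Step 3: The remainder.}
The rest of the argument is deterministic on the events above. By \eqref{eq:grad}, the gradient vanishes at $\Theta_*+Z+D$ if $D\in\cM$ is a fixed point of
\[
\mathcal T(D)=H^{-1}\big[(\bH-H)Z-\Theta_*-R(Z+D)\big].
\]
Let $\rho=K(\sqrt L+L\Lambda\sqrt{dg})$, where the constant $K\ge1$ is chosen below. Note that $\sqrt g\,\rho\le2K\sqrt\eta$. We show that $\mathcal T$ maps the set $\{D\in\cM:|D|_V\le\rho\}$ into itself by bounding its three terms.

For $U=H^{-1}(\bH-H)Z$ we have $e^{-2}L^{-1}\|U\|_V^2\le\langle U,(\bH-H)Z\rangle$. By \eqref{eq:Vconc}, \eqref{eq:Hconc}, and \eqref{eq:Zop},
\[
|U|_V\le\|U\|_V\le C\sqrt{g\Lambda}\,\|Z\|_{\bV}\le CL\Lambda\sqrt{dg}.
\]
Since $V\succeq LI_d$, Lemma~\ref{lem:det}(b) gives $|H^{-1}\Theta_*|_V\le C\sqrt L$.

For the last term, let $h_k=\|u_k\|_{V^{-1}}^2$. Then $h_k\le2g$ and $\sum_kh_k\le d$. By \eqref{eq:Zpt} and $|D|_V\le\rho$,
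\[
|u_k^\top Z_\ell|\le C\sqrt{L\Lambda h_k}\le C\sqrt\eta,\qquad|u_k^\top D_\ell|\le\sqrt{2g}\,\rho\le3K\sqrt\eta .
\]
So Lemma~\ref{lem:det}(c) applies to $Z+D$ when $c$ is small in terms of $K$. The same two inequalities, with $\sum_k(u_k^\top D_\ell)^2\le\rho^2$, give
\[
\nu(Z)\le CL\Lambda\Big(\sum_kh_k^2\Big)^{1/2}\le CL\Lambda\sqrt{dg},\qquad\nu(D)\le3K\sqrt\eta\,\rho .
\]
Minkowski's inequality gives $\nu(Z+D)\le2\nu(Z)+2\nu(D)$. By Lemma~\ref{lem:det}(b) and (c), $|H^{-1}R(Z+D)|_V\le C\nu(Z+D)$.

Altogether, for a universal constant $C_1$ that does not depend on $K$,
\[
|\mathcal T(D)|_V\le C_1\big(\sqrt L+L\Lambda\sqrt{dg}\big)+C_1K\sqrt\eta\,\rho .
\]
Take $K=2C_1$, and then take $c$ so small that $C_1K\sqrt c\le1/2$. The right side is now at most $\rho$. The map $\mathcal T$ is continuous, so it has a fixed point $D$ in this set by Brouwer's theorem. The objective in \eqref{eq:mle} is strictly convex, and hence $\hat\Theta-\Theta_*=Z+D$.

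\textbf{Step 4: Conclusion.}
For every $x\in\R^d$,
\[
\|D^\top x\|_2\le\sqrt L\,\rho\,\|x\|_{V^{-1}}\le CL\big(1+\Lambda\sqrt{Ldg}\big)\|x\|_{\bV^{-1}} .
\]
Combining this with \eqref{eq:Zpt} gives \eqref{eq:est1}. Combining it with \eqref{eq:Zop} gives \eqref{eq:est2}. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Work on the event of Lemma~\ref{lem:budget}. If $a(V_T^{-1})>\kappa\gamma$, then Assumption~\ref{as:pop} with $Q=V_T^{-1}$ would give $\P(\tr(V_T^{-1}A)>\gamma\mid\text{pilot})>n/N$, which contradicts that lemma. Hence $a(V_T^{-1})\le\kappa\gamma$. Every $A$ in the support then satisfies $A\preceq\kappa\gamma V_T$, so
\begin{equation}
\label{eq:avv}
a(vv^\top)\le\kappa\gamma\,v^\top V_Tv\qquad\text{for all }v\in\R^d .
\end{equation}
It remains to show that $V_T\preceq4\bV$.

Let $\E_t$ be the expectation given the first $t-1$ pilot steps. Sentences $t$ and $T+t$ have the same law and use the same matrix $V_{t-1}$. Therefore $\bV=LI_d+\sum_t\E_tB_t$.

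Fix a unit vector $v$ and let $X_t=v^\top B_tv$. Almost surely $0\le X_t\le\alpha$, where $\alpha=a(vv^\top)$ is deterministic. If $\alpha>0$, then $\E_te^{X_t/\alpha}\le\exp(2\E_tX_t/\alpha)$. By Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:net}
\sum_tX_t\le2\sum_t\E_tX_t+u\,a(vv^\top).
\end{equation}
This is trivial if $\alpha=0$.

Let $\mathcal N$ be a net of the unit sphere of radius $1/(8NM)$ and size at most $(17NM)^d$. Take $u=\log(4|\mathcal N|/\delta)\le Cd\Lambda$. Then \eqref{eq:net} holds on all of $\mathcal N$ with probability at least $1-\delta/4$. The condition on $n$ gives $\kappa\gamma u\le1/2$. By \eqref{eq:avv} and \eqref{eq:net}, each $v\in\mathcal N$ satisfies
\[
v^\top V_Tv\le2v^\top\bV v-L+\tfrac12v^\top V_Tv,
\qquad\text{that is,}\qquad v^\top(4\bV-V_T)v\ge2L .
\]
The matrix $4\bV-V_T-3LI_d$ has operator norm at most $4TM=2NM$. Moving from any unit vector to the nearest point of $\mathcal N$ thus changes the last quadratic form by at most $1/2$. Hence $4\bV\succeq V_T$, and $a(\bV^{-1})\le4\kappa\gamma$. \qed

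\section{Proofs of Lower Bounds}
\label{sec:app-lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The prior.} Let $K=\lfloor L/2\rfloor$. For $r\in[K]$, set $\theta_{2r-1}=\xi_r$ and $\theta_{2r}=-\xi_r$. Any remaining column is zero. All coordinates of $\xi=(\xi_r)_{r\in[K]}$ are independent, with density $f(t)=\sqrt d\cos^2(\pi\sqrt d\,t/2)$ on $[-d^{-1/2},d^{-1/2}]$. Then $\Theta\in\cB$.

Let $\mu$ be the density of $\xi$. For $v\in\R^d$ and a given $r$, let $\xi+v$ denote $\xi$ with $v$ added to $\xi_r$. Since $\int((\sqrt f)')^2=\pi^2d/4$ and $\int\sqrt f(\sqrt f)'=0$,
\begin{equation}
\label{eq:priorTV}
\mathrm{TV}\big(\mu,\mu(\cdot+v)\big)\le\big\|\sqrt\mu-\sqrt{\mu(\cdot+v)}\big\|_{L^2}\le\big\|v^\top\nabla_{\xi_r}\sqrt\mu\big\|_{L^2}=\tfrac\pi2\sqrt d\,\|v\|_2 .
\end{equation}

Let $P_\xi$ be the law of the transcript $o$ of the procedure, including its output. Let $J=\mu(\xi)\,d\xi\,P_\xi(do)$ be the joint law. Let $w_i$ be the probability under $J$ that sentence $i$ is read. Then $w\in\cW$. Put $V=V_{w,Ld}$, and fix a sentence $i$ with $\sum_j\|x_{i,j}\|_{V^{-1}}\ge\Phi(Ld)$.

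\textbf{One coordinate.} Fix $r\in[K]$ and a position $j$ with $x=x_{i,j}\ne0$. With $\alpha=1/28$, let
\[
v=\alpha\sqrt L\,V^{-1}x/\|x\|_{V^{-1}},\qquad b_j=x^\top v=\alpha\sqrt L\,\|x\|_{V^{-1}} .
\]
Since $\|v\|_V^2=\alpha^2L$, we have $\sqrt d\,\|v\|_2\le\alpha$ and $\sum_{i'}w_{i'}v^\top A_{i'}v\le\alpha^2L$.

At a feature $x'$, the shift by $v$ changes two logits by $\pm v^\top x'$ and keeps all logits in $[-2,2]$. In this range the Hessian of the log-sum-exp function is at most $(e^4/L)I$. So the KL divergence between the two token laws is at most $e^4(v^\top x')^2/L$. The chain rule for KL divergence gives
\[
\int\mathrm{KL}(P_\xi,P_{\xi+v})\,\mu(\xi)\,d\xi\le\frac{e^4}L\sum_{i'}w_{i'}v^\top A_{i'}v\le e^4\alpha^2 .
\]
Let $J'=\mu(\xi+v)\,d\xi\,P_{\xi+v}(do)$. By \eqref{eq:priorTV} and the Pinsker and Jensen inequalities, $\mathrm{TV}(J,J')\le(\pi/2+e^2/\sqrt2)\alpha\le1/4$.

Let $D_{j,r}=x^\top(\hat\theta_{2r-1}-\xi_r)$ and $q=J(|D_{j,r}|<b_j/2)$. The law of $D_{j,r}-b_j$ under $J'$ equals the law of $D_{j,r}$ under $J$. Therefore
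\[
q=J'(|D_{j,r}-b_j|<b_j/2)\le J(|D_{j,r}-b_j|<b_j/2)+\tfrac14\le1-q+\tfrac14 .
\]
It follows that $J(|D_{j,r}|\ge b_j/2)\ge3/8$.

\textbf{Summing.} By the Cauchy--Schwarz inequality over $r$,
\[
\cE\ge X:=K^{-1/2}\sum_{j,r}\frac{b_j}2\,\ind\{|D_{j,r}|\ge b_j/2\}.
\]
Let $X_{\max}=\sqrt K\sum_jb_j/2$, which is at least $cL\,\Phi(Ld)$. We have $0\le X\le X_{\max}$ and $\E_JX\ge3X_{\max}/8$. Hence $J(X\ge X_{\max}/8)\ge1/4$, and the same bound holds for some parameter in the support of the prior. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

For $k\in[d]$, a \emph{strong} sentence of direction $k$ has all features equal to $e_k$. A \emph{weak} one has all features equal to $e_k/\sqrt\kappa$. Call a dataset of such sentences \emph{hard} if it has a strong sentence in each direction and at most $4n/\kappa$ strong sentences in total.

In a hard dataset, for each $w\in\cW$, the matrix $\sum_iw_iA_i$ is diagonal with trace at most $5Mn/\kappa$. So some diagonal entry is at most $5Mn/(\kappa d)$. Since $Ld\le n/(\kappa d)$, the strong sentence of that direction shows that
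\[
\Phi(Ld)\ge\frac M{\sqrt{6Mn/(\kappa d)}}=\sqrt{\frac{\kappa Md}{6n}} .
\]

For fixed features, take one strong and $n$ weak sentences in each direction. This dataset is hard. At every greedy step, a weak sentence of each direction is still unselected. Since $\log(1+s)\le\kappa\log(1+s/\kappa)$ for $s\ge0$, Assumption~\ref{as:greedy} holds. Theorem~\ref{thm:lower} gives the claim.

For the autoregressive model, let the prompt determine the features. The direction is uniform, and independently the sentence is strong with probability $n/(\kappa N)$. Then $a(Q)=M\max_kQ_{kk}$, and every sentence of the maximizing direction has $\tr(QA)\ge a(Q)/\kappa$. Since $1/d>n/N$, Assumption~\ref{as:pop} holds.

Some direction lacks a strong sentence with probability at most $de^{-n/(\kappa d)}\le de^{-2d}<1/4$. By Markov's inequality, there are more than $4n/\kappa$ strong sentences with probability at most $1/4$. So the dataset is hard with probability at least $1/2$. Given the prompts, the features are fixed. The prior in the proof of Theorem~\ref{thm:lower} does not depend on them, so that proof can be averaged over the prompts. This gives probability at least $1/8$. \qed

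\subsection{Proof of Proposition~\ref{prop:whole}}

Let $\Theta_*=0$. Let $x_{i,j}=e_j$ if $y_{i,1}=\dots=y_{i,j-1}=1$, and $x_{i,j}=0$ otherwise. Call a sentence \emph{full} if its first $M-1$ tokens equal $1$. A full sentence has $A_i=I_d$, and any other sentence has $A_i\preceq I_d$ and $A_i\neq I_d$.

A sentence is full with probability $2^{1-M}>n/N$, so Assumption~\ref{as:pop} holds with $\kappa=1$. The expected number of full sentences is $2n$. By the Chernoff bound, there are at least $n$ of them with probability at least $1-e^{-n/4}$. We work on this event. Then \Fisher{} selects only full sentences, and Assumption~\ref{as:greedy} holds with $\kappa=1$.

Let $\cS$ be nonempty. For $j\in[M+1]$, let $n_j$ count the sentences in $\cS$ whose first $j-1$ tokens equal $1$. Call $j\in[M]$ \emph{unbalanced} if $n_j\ge1$ and $|2n_{j+1}-n_j|\ge n_j/2$. In case (a), $j=1$ is unbalanced. In case (b), suppose that no $j$ is unbalanced. By induction, $n_j/4<n_{j+1}<3n_j/4$ for all $j$. Then $0<n_{M+1}<(3/4)^Mn\le1$, which is impossible. So an unbalanced $j$ exists in both cases.

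Centering the columns of $\hat\Theta$ does not change the likelihood and can only decrease $\cE$. We may therefore write $\hat\Theta=(\theta,-\theta)$. A full sentence shows that $\cE\ge\|\theta\|_1$. Up to an additive constant, the objective is
\[
\sum_{j=1}^M\big[n_j\log\cosh\theta_j-(2n_{j+1}-n_j)\theta_j+\lambda\theta_j^2\big],
\]
where $\lambda=1$ for \eqref{eq:mle} and $\lambda=0$ for the MLE. An unconstrained minimizer satisfies $n_j\tanh\theta_j+2\lambda\theta_j=2n_{j+1}-n_j$. At an unbalanced $j$ this gives $(n_j+2)|\theta_j|\ge n_j/2$, so $|\theta_j|\ge1/6$. The MLE over $\cB$ either has $\|\theta\|_2=1$ or is an unconstrained minimizer. In every case $\cE\ge1/6$. \qed

\end{document}
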